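# A Direct Proof of the Level Set Criterion for Calmness of the Argmin Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer proved that the argmin mapping of a finite dimensional parametric program with a locally Lipschitz objective is calm at a reference point, provided that a restricted level set mapping is calm there and the feasible set mapping is closed, calm and Lipschitz lower semicontinuous. We derive this theorem from a single chain of three inequalities, without any lemma on optimal values. The argument also shows that closedness and calmness of the feasible set mapping, as well as finite dimension, can be dropped. Lipschitz lower semicontinuity cannot be dropped.

**Keywords** Calmness · Argmin mapping · Level set mapping · Lipschitz lower semicontinuity · Parametric optimization

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 90C34

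## 1 Introduction

This note concerns optimization problems whose objective and feasible set vary with a parameter. Calmness of the argmin mapping means that perturbed minimizers lying near a given nominal minimizer approach the nominal solution set at a Lipschitz rate. One way to verify it is to pass to the *restricted level set mapping*, which adds to the constraints an upper bound on the nominal objective.

Cánovas et al. [1] showed that the two mappings are calm simultaneously for canonically perturbed linear semi-infinite programs under the Slater condition. Klatte and Kummer [2, Thm. 3.1] extended one implication, from the level set mapping to the argmin mapping, to abstract programs in $\mathbb{R}^n$. They assume a locally Lipschitz objective and a closed, calm and Lipschitz lower semicontinuous feasible set mapping. Our purpose is (a) to give a simpler proof of their theorem and (b) to remove the assumptions which that proof does not use.

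The proof in [2] localizes the problem and obtains local minimizers from the Weierstrass theorem. It then estimates the localized optimal value from above and from below, and identifies localized with global solutions. Finally, it assigns to each perturbed minimizer its own level. We observe that level sets grow with the level, so any upper bound for that level will do. Comparison with one feasible point supplies such a bound, and the other steps become unnecessary.

The ingredients are not new. Comparison with a feasible point near the nominal solution is the second half of the proof of [2, Lemma 3.1], where the idea is attributed to Alt [3] and Klatte [4]. It also appears in Uderzo [5, Prop. 1.2]. Placing perturbed minimizers in level sets is the idea of [1, 2]. For linear semi-infinite programs, Cánovas et al. [6, Sect. 5.1] relate the two calmness moduli through bounds on Karush–Kuhn–Tucker multipliers. Our contribution is to show that the comparison step alone proves the general theorem.

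Among later papers, [7] quotes the theorem with the calmness assumption on the feasible set mapping and verifies that assumption separately. Hölder versions are studied in [8] for convex semi-infinite programs and in [9] for general programs in finite dimensions. We have seen only summaries of [9], not its proofs, so our comparison of proofs refers to [2].

Section 2 fixes the notation and recalls the result of [2]. Section 3 contains the proof and two examples on the assumptions. Section 4 treats two standard classes of programs, and Sect. 5 concludes.

## 2 Notation and Preliminaries

Let $X$ and $T$ be normed spaces, $f: X\times T\to\mathbb{R}$ a function and $M:T\rightrightarrows X$ a multifunction. We consider the family of problems

$$
P(t):\qquad f(x,t)\to\min_x\quad\text{s.t. } x\in M(t), \tag{1}
$$

and write $\Psi(t)$ for the set of global minimizers of $P(t)$ and $\varphi(t)$ for its infimum. Products of spaces carry the sum norm. The closed unit ball is $B$, and $B(z,r)$ is the closed ball with center $z$ and radius $r$. Our standing assumption is that

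$$
\bar x\in\Psi(\bar t),\quad\text{and } f \text{ is Lipschitz near } (\bar x,\bar t) \text{ with constant } \varrho_f>0. \tag{2}
$$

Put $\bar\mu:=\varphi(\bar t)=f(\bar x,\bar t)$. The restricted level set mapping is

$$
L(t,\mu):=\{x\in M(t)\mid f(x,\bar t)\le\mu\},\qquad t\in T,\ \mu\in\mathbb{R}.
$$

By definition, $L(\bar t,\bar\mu)=\Psi(\bar t)$.

Let $\Phi$ be a multifunction between normed spaces and $\bar x\in\Phi(\bar t)$. It is *calm* at $(\bar t,\bar x)$ with constant $\varrho>0$ iff, for some $\varepsilon,\delta>0$,

$$
\Phi(t)\cap B(\bar x,\varepsilon)\subset\Phi(\bar t)+\varrho\|t-\bar t\|B\qquad\forall t\in B(\bar t,\delta).
$$

It is *Lipschitz lower semicontinuous (Lipschitz l.s.c.)* at $(\bar t,\bar x)$ with constant $\varrho>0$ iff, for some $\delta>0$,

$$
\Phi(t)\cap B(\bar x,\varrho\|t-\bar t\|)\neq\emptyset\qquad\forall t\in B(\bar t,\delta). \tag{3}
$$

In [2], the latter property is written as $\operatorname{dist}(\bar x,\Phi(t))\le\varrho\|t-\bar t\|$. The two forms are equivalent, since (3) implies this inequality, and the inequality implies (3) with any larger constant.

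In this notation, the main theorem of [2] reads as follows. We state it for comparison and do not use it.

**Proposition 2.1** ([2, Thm. 3.1]) *Assume (2), let $X=\mathbb{R}^n$, and let $M$ have a closed graph. If $M$ is calm and Lipschitz l.s.c. at $(\bar t,\bar x)$ and $L$ is calm at $((\bar t,\bar\mu),\bar x)$, then $\Psi$ is calm at $(\bar t,\bar x)$.*

## 3 From Calm Level Sets to Calm Solution Sets

The following theorem contains Proposition 2.1.

**Theorem 3.1** *For problem (1), assume (2) and suppose that*

(i) *$M$ is Lipschitz l.s.c. at $(\bar t,\bar x)$ with constant $\varrho_M$,*

(ii) *$L$ is calm at $((\bar t,\bar\mu),\bar x)$ with constant $\varrho_L$.*

*Then $\Psi$ is calm at $(\bar t,\bar x)$ with constant $\varrho_L(1+\kappa)$, where $\kappa:=\varrho_f(\varrho_M+2)$.*

*Proof* Choose $V=B(\bar x,\varepsilon)$ and $\delta>0$ so small that the estimates in (2), (i) and (ii) hold on $V$ for $t\in B(\bar t,\delta)$ and $|\mu-\bar\mu|\le\delta$. Let

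$$
\tau:=\|t-\bar t\|\le\min\{\delta,\ \delta/\kappa,\ \varepsilon/\varrho_M\}\qquad\text{and}\qquad x\in\Psi(t)\cap V.
$$

By (i), there is $z\in M(t)$ with $\|z-\bar x\|\le\varrho_M\tau\le\varepsilon$. Using in turn the Lipschitz property of $f$, the optimality of $x$, and the Lipschitz property again, we get

$$
f(x,\bar t)\ \le\ f(x,t)+\varrho_f\tau\ \le\ f(z,t)+\varrho_f\tau\ \le\ f(\bar x,\bar t)+\varrho_f(\varrho_M+2)\tau\ =\ \bar\mu+\kappa\tau. \tag{4}
$$

Since $\kappa\tau\le\delta$ and $L(\bar t,\bar\mu)=\Psi(\bar t)$, assumption (ii) now gives

$$
x\in L(t,\bar\mu+\kappa\tau)\cap V\ \subset\ \Psi(\bar t)+\varrho_L(1+\kappa)\tau B. \qquad\square
$$

*Remark 3.1* The proof in [2] uses the level $\mu(x,t)=\varphi(t)+f(x,\bar t)-f(x,t)$ and therefore has to bound $|\mu(x,t)-\bar\mu|$. Calmness of $M$ enters there through the lower bound. We use the level $\bar\mu+\kappa\tau$, whose distance from $\bar\mu$ is known in advance. The resulting constant is given by the same expression as in [2], but $\varrho_M$ no longer has to be a calmness constant of $M$.

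*Remark 3.2* The argument carries over to Hölder rates (compare [8, 9]). Assume (2) and let $\alpha,\gamma\in(0,1]$. Suppose that (i) holds with radius $\varrho_M\tau^\alpha$ in place of $\varrho_M\tau$, and (ii) with radius $\varrho_L(\tau+|\mu-\bar\mu|)^\gamma$. For small $\tau\le1$ we have $\tau\le\tau^\alpha$, so (4) gives $f(x,\bar t)\le\bar\mu+\kappa\tau^\alpha$. Hence, for $t$ near $\bar t$,

$$
\Psi(t)\cap V\subset\Psi(\bar t)+\varrho_L(1+\kappa)^\gamma\,\tau^{\alpha\gamma}B.
$$

We next show that Theorem 3.1 is strictly more general than Proposition 2.1, even in one dimension, and that (i) cannot be omitted. In both examples, $X=T=\mathbb{R}$, $f(x,t)=x$, $\bar t=\bar x=\bar\mu=0$, and $M$ has a closed graph.

*Example 3.1* Let $M(t)=[\,t,\ t+\sqrt{|t|}\,]$. Since $t\in M(t)$, condition (i) holds. Every $x\in L(t,\mu)$ satisfies $t\le x\le\mu$, and hence $|x|\le|t|+|\mu|$. As $L(0,0)=\{0\}$, condition (ii) holds too. Thus Theorem 3.1 applies, and indeed $\Psi(t)=\{t\}$. However, $M$ is not calm at the origin, because $M(0)=\{0\}$ and $t+\sqrt t\in M(t)$ for $t>0$. □

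*Example 3.2* Let $M(t)=[\sqrt{|t|},+\infty)$. This mapping, taken from [5, Ex. 1.1], is lower semicontinuous but not Lipschitz l.s.c. at the origin. It is calm there, since $M(t)\subset M(0)$. The mapping $L$ is also calm at the origin, since $L(t,\mu)\subset[0,|\mu|]$ and $L(0,0)=\{0\}$. Nevertheless, $\Psi(t)=\{\sqrt{|t|}\}$ is not calm at the origin. □

The converse implication, from calmness of $\Psi$ to calmness of $L$, fails under (2) and (i); see [2, Examples 3.1 and 3.2].

## 4 Application to Special Classes

For the two classes below, the assumptions on $M$ are checked in [2, Sect. 4] through the Aubin property and Robinson's stability theorems [10, 11]. Theorem 3.1 asks only for one feasible point near $\bar x$, and standard constructions provide it explicitly. The two corollaries are known from [2], but their proofs now need no regularity theorem. Calmness of $L$ remains an assumption; criteria for it are discussed in [2, Sect. 4].

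### 4.1 Smooth Inequality Constraints

Let $X=\mathbb{R}^n$ and $T=\mathbb{R}^q$ with Euclidean norms, and let

$$
M(t)=\{x\mid g_i(x,t)\le0,\ i=1,\dots,m\},
$$

where $f$ and all $g_i$ are continuously differentiable near $(\bar x,\bar t)$. The Mangasarian–Fromovitz constraint qualification (MFCQ) requires a vector $d$ with $\nabla_xg_i(\bar x,\bar t)'d<0$ for all active $i$, that is, whenever $g_i(\bar x,\bar t)=0$.

**Corollary 4.1** *In this setting, let $\bar x\in\Psi(\bar t)$ satisfy MFCQ, and let $L$ be calm at $((\bar t,\bar\mu),\bar x)$. Then $\Psi$ is calm at $(\bar t,\bar x)$.*

*Proof* Scale $d$ so that $\nabla_xg_i(\bar x,\bar t)'d\le-1-\|\nabla_tg_i(\bar x,\bar t)\|$ for all active $i$. Put $\tau=\|t-\bar t\|$ and $z=\bar x+\tau d$. Then $g_i(z,t)\le-\tau+o(\tau)$ for active $i$. The other constraints hold at $(z,t)$ for small $\tau$ by continuity. Hence $z\in M(t)$ for small $\tau$, which gives (i). Since $f$ is Lipschitz near $(\bar x,\bar t)$, Theorem 3.1 applies. □

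### 4.2 Convex Semi-infinite Constraints

Let $X=\mathbb{R}^n$, let $I$ be a compact Hausdorff space, and let $t=(c,b)\in T=\mathbb{R}^n\times C(I,\mathbb{R})$, where $b$ carries the maximum norm. Put

$$
f(x,t)=h(x)+c'x,\qquad M(t)=\{x\mid g_i(x)\le b_i,\ i\in I\},
$$

where $h,g_i:\mathbb{R}^n\to\mathbb{R}$ are convex and $(i,x)\mapsto g_i(x)$ is continuous. The Slater condition at $\bar t=(\bar c,\bar b)$ requires a point $\tilde x$ with $g_i(\tilde x)<\bar b_i$ for all $i\in I$.

**Corollary 4.2** *In this setting, let $\bar x\in\Psi(\bar t)$, let the Slater condition hold at $\bar t$, and let $L$ be calm at $((\bar t,\bar\mu),\bar x)$. Then $\Psi$ is calm at $(\bar t,\bar x)$.*

*Proof* By compactness, $\sigma:=\min_{i\in I}(\bar b_i-g_i(\tilde x))>0$. For $\tau=\|t-\bar t\|\le\sigma$, put $z=\bar x+(\tau/\sigma)(\tilde x-\bar x)$. Convexity yields $g_i(z)\le\bar b_i-\tau\le b_i$ for all $i$, which gives (i). The finite convex function $h$ is locally Lipschitz, and hence so is $f$. Theorem 3.1 applies. □

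For $h=0$ and linear $g_i$, this is the sufficiency part of the characterization in [1].

## 5 Conclusions

For a locally Lipschitz objective and a Lipschitz l.s.c. feasible set mapping, perturbed minimizers near the reference solution lie in a level set whose level exceeds the nominal optimal value by a constant multiple of $\|t-\bar t\|$. Calmness of the restricted level set mapping then gives calmness of the argmin mapping at once. This proves the theorem of Klatte and Kummer in arbitrary normed spaces, without assuming that the feasible set mapping is closed or calm.
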